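# Minimax Learning of Approximately Equivariant Maps on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Levie and Villar call a map between signals on a fixed graph *approximately equivariant* if, for every coarsening of the graph with error $\epsilon$, it is within $\kappa(\epsilon)$ of being equivariant to the symmetries of that coarsening. They learn such maps by selecting one symmetry group, and compute the bias-variance tradeoff for linear regression. We determine how well these maps can be learned by any method, without assuming linearity. Take $\kappa(\epsilon)=\epsilon^\alpha$ with $\alpha\le 1/2$, Gaussian signals on $N$ nodes, Sobolev smoothness $s$, and $n\le N^2$ samples. The minimax risk on the worst graph has order $(\log n)^{-\min(\alpha,s)}$. The best tradeoff of a single group has the strictly worse order $(\log n)^{-\alpha s/(\alpha+s)}$, even if the group is an arbitrary permutation group chosen with knowledge of the target. The optimal rate is attained by pooling at several resolutions, through a regularity theorem for approximately equivariant maps. Exponents $\alpha>1/2$ force the target to be asymptotically equivariant to all permutations.

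## 1 Introduction

Many learning tasks concern signals on one fixed graph $G$, such as a road network. The exact symmetries of such a task are the automorphisms of $G$, and a large graph usually has no nontrivial ones. Huang, Levie and Villar [1] therefore use the symmetries of coarsenings of $G$. A coarsening $G'$ merges nodes into clusters. Its group $\mathcal G_{G\to G'}$ permutes nodes within clusters and exchanges equivalent clusters. A target $f$ is approximately equivariant with rate $\kappa$ if
$$\|f-\mathcal Q_{\mathcal G_{G\to G'}}f\|_\mu\le\kappa(\epsilon)\quad\text{for every coarsening $G'$ with error $\epsilon$,}\tag{1}$$
where $\mathcal Q_{\mathcal G}$ projects onto the $\mathcal G$-equivariant maps.

To learn $f$, they select one coarsening and impose its symmetries. They compute the resulting bias and variance for linear regression with more samples than nodes. They leave open the extension to richer and overparameterized models, and the role of pooling.

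In this work, we ask how far their approach can be improved. Assumption (1) constrains $f$ through all coarsenings at once, whereas model selection uses only one. For linear targets, we show that this loses nothing in the worst-case rate. For nonlinear targets, it loses a superpolynomial factor in the sample size. For example, take $\kappa(\epsilon)=\sqrt\epsilon$ and targets with one square-integrable derivative. Reaching risk $\delta$ on all large graphs takes $\exp(\Theta(\delta^{-2}))$ samples, while the best single-group tradeoff needs $\exp(\Theta(\delta^{-3}))$.

Our results are the following.

1. We prove that approximately equivariant maps are close to polynomials in pooled features, with lower degree at finer resolutions. The dimension of this model does not depend on $N$. (Section 3)
2. We find the worst-case minimax risk, up to constants, for all $\alpha,s>0$. The lower bound uses graphs that are robustly asymmetric in the cut norm. (Section 4)
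3. We find the order of the best tradeoff over all subgroups of $\mathcal S_N$, and construct one target on which every subgroup is suboptimal. (Section 5)

### 1.1 Related Work

**Generalization under Symmetries.** The gain from an exact group is known for linear models [2] and kernel methods [3, 4, 5], with minimax rates in [5]. Bietti, Venturi and Bruna [3] also treat stability to deformations. Petrache and Trivedi [6] bound generalization and approximation errors under approximate equivariance. Recent work studies the tradeoff over subgroups of a cyclic group [7] and learning with an unknown exact subgroup [8]. To our knowledge, no minimax bound was known for the class defined by (1).

**Regularity and Asymmetric Graphs.** Frieze and Kannan [9] showed that $2^{O(1/\epsilon^2)}$ clusters achieve cut-norm error $\epsilon$. Conlon and Fox [10] showed that this many can be necessary. Their bound concerns partitions, whereas we need to control every permutation. Robust asymmetry has been studied in edit distance [11, 12]. Our construction combines codes with Khintchine's inequality, as in the cut-distance lower bounds of Klopp and Verzelen [13].

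**Noise Stability and Low Degree.** Stability under random perturbations implies approximation by low-degree polynomials, and hence learnability [14]. Perturbations by random permutations appear in [15, 16]. We use this principle together with the spectrum of random transpositions [17], applied to all levels of a hierarchy of regular partitions. Our bound for kernel methods uses the standard dimension argument of [18, 19].

## 2 Problem Setup: Learning Approximately Equivariant Maps

**Notations.** We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to constants depending only on $\alpha$ and $s$. Logarithms are natural. For a partition $P$ of $[N]$, let $\mathcal S_P=\prod_{C\in P}\mathcal S_C$, and let $E_P$ be the matrix that averages over each cluster. For an $N\times N$ matrix $B$, put $B^\pi_{uv}=B_{\pi u,\pi v}$ and
$$\|B\|_\square=\frac1{N^2}\max_{S,T\subseteq[N]}\Big|\sum_{u\in S,\,v\in T}B_{uv}\Big|,\qquad \|B\|_*=\frac1{N^2}\max_{g\in[-1,1]^N}\|Bg\|_1 .$$
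Both norms are invariant under transposition, and $\|B\|_\square\le\|B\|_*\le4\|B\|_\square$.

**Equivariance.** Let $\mu$ be an $\mathcal S_N$-invariant probability measure on $\mathbb R^N$ with all moments finite. Let $V$ be the space of maps $f:\mathbb R^N\to\mathbb R^N$ with $\|f\|_\mu^2=\mathbb E\|f(X)\|_2^2<\infty$. Let $V_D$ consist of the polynomial maps of degree at most $D$. Permutations act orthogonally on $V$ by $(\pi\cdot f)(x)=\pi f(\pi^{-1}x)$. Averaging over $\mathcal G\le\mathcal S_N$ gives the orthogonal projection $\mathcal Q_{\mathcal G}$ onto the space $\mathcal H_{\mathcal G}$ of $\mathcal G$-equivariant maps.

**Graphs and Coarsenings.** A graph $G$ has a symmetric adjacency matrix $A\in[0,1]^{N\times N}$. A coarsening consists of a partition of $[N]$ and a weighted graph $G'$ on its clusters. If $B$ is the blow-up of $G'$ to $[N]$, the error of the coarsening is $\|A-B\|_\square$. In [1] the error is written as a cut distance, and the cluster assignment is taken to realize it. We regard the assignment as part of the coarsening and measure the error under it.

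For a group $\mathcal G\le \mathcal S_N$, define
$$\operatorname{err}(\mathcal G)=\min\{\|A-B\|_\square:\ B\in[0,1]^{N\times N}\text{ symmetric},\ B^\pi=B\text{ for all }\pi\in\mathcal G\}.$$

**Definition 1.** A map $f\in V$ is *approximately equivariant with exponent $\alpha$* if $\|f-\mathcal Q_{\mathcal G}f\|_\mu\le\operatorname{err}(\mathcal G)^\alpha$ for every $\mathcal G\le\mathcal S_N$.

This is equivalent to (1) with $\kappa(\epsilon)=\epsilon^\alpha$. Indeed, $\mathcal G_{G\to G'}$ preserves the blow-up of $G'$. Conversely, a $\mathcal G$-invariant $B$ is a coarsening with singleton clusters whose group contains $\mathcal G$. Our upper bounds use the condition only for the groups $\mathcal S_P$.

**Learning Task.** In all statements about learning, $\mu=\mathcal N(0,I_N)$. We observe $n$ independent pairs $(X_i,Y_i)$, where $X_i\sim\mu$ and $Y_i=f(X_i)+\xi_i$ with independent noise $\xi_i\sim\mathcal N(0,I_N)$. Let $f_k$ be the component of $f$ of Hermite degree $k$. The Sobolev ball is
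$$\mathcal B_s=\Big\{f:\ \sum_{k\ge0}(1+k)^s\|f_k\|_\mu^2\le1\Big\}.$$
For $s=1$ the condition reads $\|f\|_\mu^2+\mathbb E\|\nabla f(X)\|_F^2\le1$. Let $\mathcal F(G)$ be the set of maps in $\mathcal B_s$ that are approximately equivariant with exponent $\alpha$. The minimax risk of a class $\mathcal C$ is
$$R_n(\mathcal C)=\inf_{\hat f}\sup_{f\in\mathcal C}\mathbb E\|\hat f-f\|_\mu^2 .$$
The estimator may depend on $G$, $\alpha$ and $s$.

## 3 Approximation with Multiscale Pooling

We start from a nested form of the weak regularity lemma [9]. All proofs are in Appendix B.

**Lemma 1 (Nested Coarsenings).** *Every graph has partitions $P_0=\{[N]\},P_1,P_2,\dots$, each refining the previous one, with $|P_j|\le2^{4^j}$ and $\|(I-E_{P_j})A\|_*\le2^{-j}$.*

**Definition 2 (Pooling space).** Fix such partitions. Let $\mathcal U_{J,D}$ be the span of the maps
$$\phi(x)_v=\mathbf 1_C(v)\,x_v^{a}\prod_{j=0}^J\prod_{i=1}^{t_j}\Big(\sum_{u\in C_{ji}}x_u^{a_{ji}}\Big)\tag{2}$$
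of total degree at most $D$, where $C\in P_J$, $C_{ji}\in P_j$, $a\ge0$, $a_{ji}\ge1$, and
$$t_j<3^{J-j+1}\qquad(1\le j\le J).$$

Thus a basis map multiplies at most two features pooled at the finest level, at most eight from the next level, and so on.

**Theorem 2 (Multiscale Regularity).** *Let $0<\alpha\le1/2$ and $4^J\le N$. Then $\dim\mathcal U_{J,D}\le2^{25\cdot4^J+D+1}$. For every $\mu$ as above, every approximately equivariant $f$ with exponent $\alpha$ satisfies*
$$\operatorname{dist}(f,\mathcal U_{J,D})^2\le \operatorname{dist}(f,V_D)^2+O_\alpha(4^{-\alpha J}).$$

Using only the group $\mathcal S_{P_J}$ gives the same order of error with dimension $2^{O(4^J(D+1))}$. Theorem 2 replaces the product in this exponent by a sum.

The gain comes from coarsenings that leave most nodes as singletons. Shuffling a random $1/k$ fraction of the nodes inside the clusters of $P_j$ costs an error of only about $2^{-j}/k$. Yet it disturbs any interaction among $k$ or more nodes that $P_j$ does not explain. Such interactions must therefore carry little of the norm of $f$.

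For binary signals no smoothness is needed.

**Corollary 3 (Binary Signals).** *Let $0<\alpha\le1/2$ and $4^J\le N$, and let $\mu$ be uniform on the signals in $\{0,1\}^N$ with a given number of ones. All approximately equivariant maps with exponent $\alpha$ lie within $O_\alpha(2^{-\alpha J})$ of one subspace of $V$ of dimension at most $2^{25\cdot4^J+1}$.*

Larger exponents leave no room for the target to depend on a large graph.

**Proposition 4 (Saturation).** *If $f$ is approximately equivariant with exponent $\alpha>0$, then $\|f-\mathcal Q_{\mathcal S_N}f\|_\mu^2\le2N(2/N)^{2\alpha}$. For $\alpha>1/2$, this tends to zero as $N\to\infty$.*

**Example 3.1.** For Gaussian signals on any graph, the network $f_A(x)=\frac14\operatorname{ReLU}\big((A/N)^2x\big)$ lies in $\mathcal F(G)$ with $\alpha=1/2$ and $s=1$. When $G$ consists of two equal cliques with loops, $f_A$ stays a constant distance from $\mathcal H_{\mathcal S_N}$. So the threshold $1/2$ is sharp.

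## 4 Generalization with All Approximate Symmetries

**Theorem 5 (Minimax Risk).** *Let $\alpha,s>0$ and $n_0(\alpha,s)\le n\le N^2$. With the supremum over graphs on $N$ nodes,*
$$\sup_G R_n(\mathcal F(G))\asymp\begin{cases}(\log n)^{-\min(\alpha,s)},&\alpha\le1/2,\\ (\log n)^{-s},&\alpha>1/2.\end{cases}$$
*The upper bound is attained by an explicit estimator with values in a pooling space. For $\alpha\le1/2$, there is a simple graph on which the linear maps in $\mathcal F(G)$ already have minimax risk $\gtrsim(\log n)^{-\alpha}$.*

The range of $n$ includes the overparameterized case $n<N$. It extends to $n=N^2$, the number of parameters of an unconstrained linear map.

The lower bound needs many maps that satisfy (1) at every scale, including very small $\epsilon$. We obtain them from a graph on which each permutation pays in proportion to the number of nodes it misplaces.

**Lemma 6 (Rigid Graphs).** *There are absolute constants $N_0,c_1$ with the following property. Let $N\ge N_0$ and $2\le M\le N/25$. There are a simple graph on $[N]$ and disjoint nonempty sets $K_1,\dots,K_M$ of equal size, with union $K$, such that every $\pi\in\mathcal S_N$ satisfies*
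$$\rho(\pi):=\frac1{|K|}\sum_{a=1}^M|\{u\in K_a:\pi u\notin K_a\}|\ \le\ c_1\sqrt{\log M}\,\|A-A^\pi\|_\square .$$

On this graph, every group with $\operatorname{err}(\mathcal G)\le1/(4c_1\sqrt{\log M})$ has at least $M/2$ orbits on the nodes; see (7) below. The exponential lower bound of [10] on the number of clusters therefore extends to the number of orbits of an arbitrary group.

### 4.1 Linear Regression

For a linear target and $n>N+1$, Theorem 2 of [1] shows that projected least squares has risk
$$\|f-\mathcal Q_{\mathcal G}f\|_\mu^2+\frac{r_2(\mathcal G)}{n-N-1},$$
where $r_2(\mathcal G)$ is the number of orbits on ordered pairs of nodes. For $\mathcal G=\mathcal S_{P_J}$, we have $r_2(\mathcal G)\le2|P_J|^2$ and $\operatorname{err}(\mathcal G)\le2^{1-J}$. If $n\ge2N+2$ and $4^J$ is a small multiple of $\log n$, the risk is $\lesssim(\log n)^{-\alpha}$.

For $\alpha\le1/2$ and $2N+2\le n\le N^2$, Theorem 5 therefore shows that no estimator improves this worst-case guarantee by more than a constant factor. This includes the symmetry-breaking networks of [1].

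## 5 Generalization with a Single Symmetry Group

We assess symmetry model selection for nonlinear targets in two ways. The first is the tradeoff
$$\mathrm{BV}_n(f,\mathcal G)=\underbrace{\|f-\mathcal Q_{\mathcal G}f\|_\mu^2}_{\text{bias}}+\underbrace{R_n(\mathcal B_s\cap\mathcal H_{\mathcal G})}_{\text{estimation error}},$$
which gives each hypothesis class its best possible estimator. The second is the actual risk of the following methods.

**Definition 3.** An estimator $\hat f$ is a *$\mathcal G$-kernel method* if:

1. it takes values in $\mathcal H_{\mathcal G}$;
2. it is linear in $(Y_1,\dots,Y_n)$ for fixed inputs;
3. for every orthogonal matrix $O$ commuting with $\mathcal G$, replacing each $X_i$ by $OX_i$ replaces $\hat f$ by $\hat f\circ O^{-1}$.

The projected least-squares estimator of [1] is an example. So is polynomial least squares, or ridge regression with any rotation-invariant kernel, followed by $\mathcal Q_{\mathcal G}$.

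**Theorem 7 (Best Single-Group Tradeoff).** *Let $0<\alpha\le1/2$, $s>0$ and $n_0(\alpha,s)\le n\le N^2$. Put $\beta=\alpha s/(\alpha+s)$.*

*(a) Every graph $G$ has a partition $P$ and an $\mathcal S_P$-kernel method $\hat f$ such that, for all $f\in\mathcal F(G)$,*
$$\mathrm{BV}_n(f,\mathcal S_P)\lesssim(\log n)^{-\beta},\qquad\mathbb E\|\hat f-f\|_\mu^2\lesssim(\log n)^{-\beta}.$$

*(b) There are a simple graph $G$ and one target $f^*\in\mathcal F(G)$ such that, for every $\mathcal G\le\mathcal S_N$ and every $\mathcal G$-kernel method $\hat f$,*
$$\mathrm{BV}_n(f^*,\mathcal G)\gtrsim(\log n)^{-\beta},\qquad\mathbb E\|\hat f-f^*\|_\mu^2\gtrsim(\log n)^{-\beta}.$$

Since $\beta<\min(\alpha,s)$, a single group misses the minimax rate for every such $\alpha$ and $s$. When $s=\alpha$, its risk has the order of the square root of the minimax risk.

The optimal estimator of Theorem 5 is itself $\mathcal S_{P_J}$-equivariant. The loss arises when the group is the only information retained about the graph. The pooling space also records which features are coarse, and allows high degree only in those.

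## 6 Discussion

In the worst case, selecting one symmetry group is optimal for linear targets and suboptimal for nonlinear ones. Pooling at several resolutions closes the gap. Its hierarchical form is derived from assumption (1); we do not assume that the target is built from pooling layers.

Our rates concern the worst graph, and a particular graph may allow faster learning. The learning results assume scalar Gaussian signals. Theorem 7 allows the group to depend on the target but not on the sample. Its bound on actual risk does not cover training procedures that are nonlinear in the labels, although the lower bound of Theorem 5 does. We leave open the minimax risk of an individual graph and the range $n>N^2$.

## A Representations of the Cluster Groups

The irreducible real representations of $\mathcal S_P$ are the products $\bigotimes_{C\in P}V_{\lambda^C}$, where $\lambda^C$ is an integer partition of $|C|$ with largest part $\lambda_1^C$ [20]. Define the *depth* of such a representation to be $\sum_C(|C|-\lambda_1^C)$.

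Let $\Pi_{P,k}$ be the central idempotent of $\mathbb R[\mathcal S_P]$ that acts as the identity on irreducibles of depth less than $k$, and as zero on the others. It acts on $V$ as an orthogonal projection, and $\Pi_{P,1}=\mathcal Q_{\mathcal S_P}$. We use two facts.

**(F1)** *An irreducible of depth $t$ is spanned by vectors each of which is fixed by $\prod_C\mathcal S_{C\setminus T}$ for some set $T$ of $t$ nodes.*

Choose $T$ with $|C\setminus T|=\lambda_1^C$ for all $C$. The branching rule [20] gives a nonzero fixed vector, and its translates span the representation.

**(F2)** *On each irreducible, the element*
$$\Delta_P=\sum_{C\in P}\frac2{|C|}\sum_{\{u,v\}\subseteq C}\big(1-(u\,v)\big)$$
*acts as a scalar that is at least the depth.*

By Frobenius' formula [17], the sum of all transpositions in $\mathcal S_m$ acts on $V_\lambda$ as the scalar
$$\sum_{(i,j)\in\lambda}(j-i)\le\sum_i\binom{\lambda_i}2\le \frac{m(\lambda_1-1)}2 .$$
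A cluster of size $m$ thus contributes at least $(m-1)-(\lambda_1-1)=m-\lambda_1$.

## B Proofs

### B.1 Proofs of Approximation with Multiscale Pooling

Write $e(P)=\|(I-E_P)A\|_*$. The matrix $E_PAE_P$ is $\mathcal S_P$-invariant, and $A-E_PAE_P=(I-E_P)A+E_PA(I-E_P)$. Since $E_P$ contracts $\ell_1$,
$$\operatorname{err}(\mathcal S_P)\le2e(P).\tag{3}$$

**Proof of Lemma 1.** Start from $P_0=\{[N]\}$, which has $e(P_0)\le1$. In stage $j$, repeat the following step while $e(P)>2^{-j}$. Choose $g,h\in\{\pm1\}^N$ with $h^\top(I-E_P)Ag>2^{-j}N^2$, and split every cluster by the sign of $h$.

The new partition $P'$ has $E_{P'}h=h$, so $\|(E_{P'}-E_P)A\|_F>2^{-j}N$. By Pythagoras, $\|E_PA\|_F^2$ increases by more than $4^{-j}N^2$. This quantity never exceeds $N^2$, so at most $4^j$ steps occur up to the end of stage $j$. Let $P_j$ be the partition at that time. ∎

**Lemma 8 (Small Mass at Large Depth).** *Let $f$ be approximately equivariant with exponent $\alpha\le1/2$. For every partition $P$ and every integer $1\le k\le N$,*
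$$\|f-\Pi_{P,k}f\|_\mu^2\le4\Big(\frac{24\,e(P)}k+\frac{28}{\sqrt{kN}}\Big)^{2\alpha}.$$

*Proof.* Fix an odd integer $m\in[N/k,3N/k]$. Independently for $t=1,\dots,m$, choose $u_t$ uniformly in $[N]$ and $v_t$ uniformly in the cluster of $u_t$. Let $\tau_t=(u_t\,v_t)$, which is the identity if $u_t=v_t$. Put $\pi=\tau_1\cdots\tau_m$.

In the group algebra, $\mathbb E\tau_t=1-\Delta_P/N$, so $\mathbb E\pi=(1-\Delta_P/N)^m$. Since $m$ is odd, (F2) shows that all eigenvalues of $\mathbb E\pi$ are at most $1$. Those at depth at least $k$ are at most $(1-k/N)^m\le e^{-1}$. Hence
$$(1-e^{-1})\|f-\Pi_{P,k}f\|_\mu^2\le\langle f,f-\mathbb E\pi\cdot f\rangle_\mu=\tfrac12\mathbb E\|f-\pi\cdot f\|_\mu^2.\tag{4}$$

Let $S=\{u_t,v_t:t\le m\}$. Let $P'$ consist of the nonempty sets $C\cap S$ for $C\in P$, together with the singletons outside $S$. Then $\pi\in\mathcal S_{P'}$, so
$$\|f-\pi\cdot f\|_\mu\le2\|f-\mathcal Q_{\mathcal S_{P'}}f\|_\mu\le2\operatorname{err}(\mathcal S_{P'})^\alpha.\tag{5}$$

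It remains to bound this error. Put $B=(I-E_P)A$, whose entries lie in $[-1,1]$, and put $b_g=Bg/N$ for $g\in[-1,1]^N$. As $P'$ refines $P$, we have $(I-E_{P'})A=(I-E_{P'})B$. Therefore
$$e(P')\le\frac2N\max_g\sum_{v\in S}|b_g(v)|\le\frac2N\max_g\sum_{t=1}^m\big(|b_g(u_t)|+|b_g(v_t)|\big).$$

For each $g$ we have $\mathbb E|b_g(u_t)|\le e(P)$. Let $\sigma_t$ be independent uniform signs. Symmetrization and the contraction principle [21] give
$$\begin{aligned}\mathbb E\max_g\sum_t|b_g(u_t)|&\le m\,e(P)+2\,\mathbb E\max_g\sum_t\sigma_t|b_g(u_t)|\\&\le m\,e(P)+2\,\mathbb E\max_g\sum_t\sigma_tb_g(u_t)\\&=m\,e(P)+\frac2N\sum_{w}\mathbb E\Big|\sum_t\sigma_tB_{u_tw}\Big|\ \le\ m\,e(P)+2\sqrt m .\end{aligned}$$
The $v_t$ are also independent and uniform, so the same bound holds for them. By (3),
$$\mathbb E\operatorname{err}(\mathcal S_{P'})\le\frac8N\big(m\,e(P)+2\sqrt m\big)\le\frac{24\,e(P)}k+\frac{28}{\sqrt{kN}}.$$
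Combine this with (4), (5) and Jensen's inequality for the concave function $t^{2\alpha}$. Finally, $2/(1-e^{-1})<4$. ∎

Next we identify the polynomials of small depth. Encode a polynomial map $f$ as $\langle y,f(x)\rangle\in\mathbb R[x,y]$. The action on maps becomes the simultaneous permutation of $x$ and $y$. The *support* of a monomial is the set of nodes $v$ for which $x_v$ or $y_v$ occurs. A *$P$-sum* is a polynomial $\sum_{v\in C}x_v^ay_v^b$ with $C\in P$ and $(a,b)\ne(0,0)$.

**Lemma 9 (One Pooling Step).** *Let $z$ be a monomial with support size at most $q$. Then $\Pi_{P,k}z$ is a linear combination of products $p_1\cdots p_t\,z'$, where $t\le q$, the $p_i$ are $P$-sums, and $z'$ is a monomial with support size less than $k$.*

*Proof.* Apply (F1) inside the finite-dimensional span of the $\mathcal S_P$-translates of $z$. It expresses $\Pi_{P,k}z$ as a sum of polynomials in that span, each fixed by $\prod_C\mathcal S_{C\setminus T}$ for some $T$ with $|T|<k$.

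Each such polynomial is a combination of orbit sums, under this subgroup, of monomials with support size at most $q$. Up to a scalar, an orbit sum is a monomial supported in $T$ times
$$\prod_{C\in P}\ \sum_{\substack{v_1,\dots,v_{q_C}\in C\setminus T\\ \text{distinct}}}\ \prod_{i=1}^{q_C}x_{v_i}^{a_{C,i}}y_{v_i}^{b_{C,i}},\qquad\text{where }\sum_Cq_C\le q .$$
Inclusion-exclusion over coincidences among the $v_i$ writes the factor for $C$ as a combination of products of at most $q_C$ power sums over $C\setminus T$. Each of these power sums is a $P$-sum minus monomials supported in $T$. Expanding proves the claim. ∎

**Proof of Theorem 2.** For $0\le j\le J$, put $k_j=3^{J-j}$ and $\Pi_j=\Pi_{P_j,k_j}$. If $i\le j$, then $\Pi_i$ is central in $\mathbb R[\mathcal S_{P_i}]$, which contains $\Pi_j$. So these projections commute, and $\Pi=\Pi_J\cdots\Pi_0$ is an orthogonal projection.

*Error.* Since $N\ge4^J$, both $e(P_j)/k_j$ and $(k_jN)^{-1/2}$ are at most $2^{-J}(2/3)^{J-j}$. Lemma 8 gives
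$$\|f-\Pi f\|_\mu^2\le\sum_{j=0}^J\|f-\Pi_jf\|_\mu^2\le4\sum_{i\ge0}\big(52\cdot2^{-J}(2/3)^i\big)^{2\alpha}=O_\alpha(4^{-\alpha J}).$$
For $p\in V_D$, Pythagoras gives
$$\|f-\Pi p\|_\mu^2\le\|f-\Pi f\|_\mu^2+\|f-p\|_\mu^2.\tag{6}$$
It therefore suffices to show that $\Pi V_D\subseteq\mathcal U_{J,D}$.

*Range.* Apply Lemma 9 for $j=0,1,\dots,J$ in turn, starting with $q=N$. For $i<j$, the $P_i$-sums are $\mathcal S_{P_j}$-invariant, so multiplication by them commutes with $\Pi_j$. At step $j\ge1$ we thus apply $\Pi_j$ only to the remaining monomial, whose support size is less than $k_{j-1}$. This creates fewer than $3^{J-j+1}$ new $P_j$-sums. After step $J$ the remaining monomial is constant, because $k_J=1$.

Each resulting product is homogeneous in $x$ and in $y$, and $\Pi$ preserves both degrees. We may therefore keep only the products of degree at most $D$ in $x$ and degree one in $y$. Exactly one factor of such a product contains $y$, and it has the form $\sum_{v\in C}y_vx_v^a$. Splitting this $C$ into clusters of $P_J$ gives maps of the form (2).

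*Dimension.* The sequence $(a+1,a_{01},a_{02},\dots)$ of all exponents is a composition of an integer at most $D+1$. There are fewer than $2^{D+1}$ such sequences. There are at most $2^{4^J}$ choices of $C$. The lists of clusters at levels $1,\dots,J$ can be chosen in at most
$$\prod_{j=1}^J(1+|P_j|)^{3^{J-j+1}}\le2^{2\sum_{j=1}^J4^j3^{J-j+1}}\le2^{24\cdot4^J}$$
ways. These choices determine $t_0$ and hence the map (2). ∎

**Proof of Corollary 3.** Every map agrees on $\{0,1\}^N$ with an element of $V_N$. Apply Theorem 2 with $D=N$. On the support of $\mu$, the level-zero sums in (2) are constant, and $x_v^a=x_v$ for $a\ge1$. The only remaining choice of exponents is $a\in\{0,1\}$, so the factor $2^{D+1}$ in the count becomes $2$. ∎

**Proof of Proposition 4.** For a transposition $\tau$, the matrix $(A+A^\tau)/2$ shows that $\operatorname{err}(\langle\tau\rangle)\le2/N$. Hence
$$\langle f,f-\tau\cdot f\rangle_\mu=2\|f-\mathcal Q_{\langle\tau\rangle}f\|_\mu^2\le2(2/N)^{2\alpha}.$$
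By (F2), $\|f-\mathcal Q_{\mathcal S_N}f\|_\mu^2\le\langle f,\Delta_{P_0}f\rangle_\mu\le2N(2/N)^{2\alpha}$. ∎

**Details of Example 3.1.** The bound $\|A/N\|_F\le1$ gives $f_A\in\mathcal B_1$. Let $B$ attain $\operatorname{err}(\mathcal G)$, and let $g$ be an eigenvector of $(A-B)/N$ with eigenvalue $\lambda$. Then
$$|\lambda|\,\|g\|_\infty\le\|g\|_1/N,\qquad|\lambda|\,\|g\|_1/N\le\|A-B\|_*\|g\|_\infty .$$
So $\lambda^2\le4\operatorname{err}(\mathcal G)$. Since $f_B\in\mathcal H_{\mathcal G}$,
$$\|f_A-\mathcal Q_{\mathcal G}f_A\|_\mu\le\tfrac14\|(A/N)^2-(B/N)^2\|_F\le\tfrac12\|(A-B)/N\|_{\rm op}\le\operatorname{err}(\mathcal G)^{1/2}.$$
If $P$ is the partition into the two cliques, the odd part of $f_A$ is $E_Px/32$. The squared distance of $x\mapsto E_Px$ from $\mathcal H_{\mathcal S_N}$ is $1-1/(N-1)$.

### B.2 Proofs of Generalization with All Approximate Symmetries

We first record two standard statistical tools.

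**Lemma 10 (Truncated Projection Estimator).** *Let $U\subseteq V_D$ have dimension $m\ge1$. There is an estimator with values in $U$, linear in the labels, such that*
$$\mathbb E\|\hat f-f\|_\mu^2\le\operatorname{dist}(f,U)^2+3\cdot9^Dm^2/\sqrt n\qquad\text{whenever }\|f\|_\mu\le1 .$$

*Proof.* Take an orthonormal basis $\phi_1,\dots,\phi_m$ of $U$, and put $\psi(x)=\sum_b\|\phi_b(x)\|_2^2$. Define
$$\hat f=\sum_b\hat\theta_b\phi_b,\qquad\hat\theta_b=\frac1n\sum_{i=1}^n\langle Y_i,\phi_b(X_i)\rangle\,\mathbf 1\{\psi(X_i)\le\sqrt n\}.$$
This estimator does not depend on the choice of basis.

Gaussian hypercontractivity [22] states that $\|p\|_{L^4}\le3^{D/2}\|p\|_{L^2}$ for scalar polynomials of degree at most $D$. Thus $\|\psi\|_{L^2}\le3^Dm$. By Cauchy–Schwarz, the squared biases of the $\hat\theta_b$ sum to at most $\mathbb E[\psi\,\mathbf 1\{\psi>\sqrt n\}]\le9^Dm^2/\sqrt n$. Their variances sum to at most
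$$\tfrac1n\,\mathbb E\big[(\|f(X)\|_2^2+1)\,\psi(X)\,\mathbf 1\{\psi(X)\le\sqrt n\}\big]\le2/\sqrt n .\qquad∎$$

**Lemma 11 (Assouad's Bound).** *Let $\phi_1,\dots,\phi_q\in V$ be orthonormal, and let $4n\delta^2\le q$. If $\mathcal C$ contains $\delta q^{-1/2}\sum_b\omega_b\phi_b$ for all $\omega\in\{\pm1\}^q$, then $R_n(\mathcal C)\ge\delta^2/4$.*

*Proof.* Two sign vectors that differ in one place give data distributions with Kullback–Leibler divergence $2n\delta^2/q\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\omega$, the sign of $\langle\hat f,\phi_b\rangle_\mu$ therefore differs from $\omega_b$ with probability at least $1/4$. Each such error contributes at least $\delta^2/q$ to the loss. ∎

**Proof of Lemma 6.** Put $m=\lfloor N/25\rfloor$, $\ell=\lceil\sqrt{8\log M}\rceil$ and $d=\ell^2$. For large $N_0$ we have $d\le m$. A Hamming ball of radius $d/4$ covers at most a fraction $e^{-d/8}\le1/M$ of the cube. So we can greedily choose words $z_1,\dots,z_M\in\{0,1\}^{[\ell]^2}$ at pairwise distance at least $d/4$.

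Divide the nodes into five regions:

- $K$, the union of sets $K_1,\dots,K_M$ of size $\lfloor m/M\rfloor$;
- $L$, the union of sets $L_t$, $t\in[\ell]^2$, of size $q=\lfloor m/d\rfloor$;
- $Z_1$ and $Z_2$, each of size $m$;
- the remainder $Z_0$, of size at least $21m$.

Add the following edges.

1. Join $K_a$ completely to $L_t$ when $z_a(t)=1$.
2. For $i=1,2$, join each node of $L_{(t_1,t_2)}$ to the first $t_i\lfloor m/\ell\rfloor$ nodes of $Z_i$.
3. Make $Z_0$ a clique. Join each node of $L$, $Z_1$ and $Z_2$ to the first $5m$, $10m$ and $15m$ nodes of $Z_0$, respectively.

Nodes in different regions then have degrees that differ by at least $m$.

Fix $\pi$ and put $\eta=\|A-A^\pi\|_*$. It suffices to prove $\rho(\pi)=O(\ell\eta)$. Write $\deg(u,T)$ for the number of neighbors of $u$ in $T$. Testing $A-A^\pi$ against $\mathbf 1_T$ gives
$$\sum_u|\deg(u,T)-\deg(\pi u,\pi T)|\le\eta N^2 .$$

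*The regions.* Taking $T=[N]$ shows that only $O(\eta N)$ nodes change region. In particular, $|\pi Z_i\,\triangle\,Z_i|=O(\eta N)$.

*The sets $L_t$.* Taking $T=Z_i$ for $i=1,2$ now gives
$$\sum_u|\deg(u,Z_i)-\deg(\pi u,Z_i)|=O(\eta N^2).$$
A node moved from one $L_t$ to another contributes at least $\lfloor m/\ell\rfloor$ to one of these two sums. Hence the numbers $b_t=|\pi L_t\setminus L_t|$ satisfy $\sum_tb_t=O(\ell\eta N)$.

If $\sum_tb_t>dq/16$, then $\ell\eta$ is bounded below by a positive constant, because $dq\ge m/2$. In that case we are done, since $\rho(\pi)\le1$. Otherwise $b_t\le q$ gives $\sum_tb_t^2\le dq^2/16$.

*The sets $K_a$.* Define $w(u)\in\mathbb R^d$ by $w_t(u)=\deg(u,L_t)-\deg(\pi u,\pi L_t)$. Test $A-A^\pi$ against $\sum_t\sigma_t\mathbf 1_{L_t}$ with independent uniform signs. Khintchine's inequality, $\mathbb E|\sum_t\sigma_tw_t|\ge\|w\|_2/\sqrt3$, yields
$$\sum_u\|w(u)\|_2\le\sqrt3\,\eta N^2 .$$

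Suppose that $u\in K_a$ and $\pi u\in K_{a'}$ with $a\ne a'$. Then $w_t(u)$ differs from $q(z_a(t)-z_{a'}(t))$ by at most $b_t$. So $\|w(u)\|_2\ge q\ell/2-q\ell/4=q\ell/4$. Since $q\ge m/(2\ell^2)$, there are $O(\ell\eta N)$ such nodes. Adding the nodes that leave $K$ and dividing by $|K|\ge m/2$ finishes the proof. ∎

Let $\mathcal G$ have $r$ orbits on the nodes of this graph, and let $\pi$ be uniform in $\mathcal G$. Then $\pi u$ is uniform in the orbit $\mathcal Gu$, so
$$\mathbb E[1-\rho(\pi)]\le\frac1M\sum_{u\in K}\frac1{|\mathcal Gu|}\le \frac rM .$$
Also $\|A-A^\pi\|_\square\le2\operatorname{err}(\mathcal G)$. Hence
$$1-r/M\le\mathbb E\rho(\pi)\le2c_1\sqrt{\log M}\,\operatorname{err}(\mathcal G).\tag{7}$$

Put $\mathbf e_a=\mathbf 1_{K_a}/\sqrt{|K_a|}$. For $\omega\in\{\pm1\}^{M\times M}$, define the linear map
$$\Theta_\omega=\frac1M\sum_{a,b}\omega_{ab}\,\mathbf e_a\mathbf e_b^\top .$$
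Its entries are $\pm1/|K|$ on $K\times K$ and zero elsewhere, so $\|\Theta_\omega\|_\mu=\|\Theta_\omega\|_F=1$.

**Lemma 12 (Hard Linear Targets).** *Let $\alpha\le1/2$, and let $G$ be the graph of Lemma 6.*

*(a) There is $c>0$, depending only on $\alpha$ and $s$, such that for $\delta_M^2=c(\log M)^{-\alpha}$, every $\delta_M\Theta_\omega$ lies in $\mathcal F(G)\cap\frac12\mathcal B_s$.*

*(b) For large $M$, there is one $\omega$ such that $\|\Theta_\omega-\mathcal Q_{\mathcal G}\Theta_\omega\|_\mu^2\ge1/2$ for every $\mathcal G$ with at most $M/4$ orbits.*

*Proof.* Both parts use the identity
$$\|\Theta_\omega-\mathcal Q_{\mathcal G}\Theta_\omega\|_\mu^2=1-\mathbb E_{\pi\in\mathcal G}\langle\Theta_\omega,\Theta_\omega^\pi\rangle_F .$$

(a) The two matrices agree on at least a fraction $(1-\rho(\pi))^2$ of $K\times K$. So their inner product is at least $1-4\rho(\pi)$. By (7),
$$\|\Theta_\omega-\mathcal Q_{\mathcal G}\Theta_\omega\|_\mu^2\le\min\big\{1,\ 8c_1\sqrt{\log M}\,\operatorname{err}(\mathcal G)\big\}.$$
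Use $\min\{1,t\}\le t^{2\alpha}$. It then suffices to choose $c\le(8c_1)^{-2\alpha}$ small enough that $2^s\delta_M^2\le1/4$ for all $M\ge2$.

(b) For $M\times M$ matrices $p,p'$, define
$$\Gamma(p,p')=\frac1{M^2}\Big(\sum_{a,a',b,b'}p_{aa'}p'_{bb'}\,\omega_{ab}\,\omega_{a'b'}-\operatorname{tr}p\,\operatorname{tr}p'\Big).$$
Take $\omega$ uniformly at random, and let $p,p'$ be partial permutation matrices. Then $\Gamma(p,p')$ has mean zero, and changing one sign changes it by at most $4/M^2$. The bounded differences inequality gives $\Pr[\Gamma(p,p')>1/4]\le e^{-M^2/128}$.

There are at most $(M+1)^{2M}$ such pairs. For large $M$, some $\omega$ therefore has $\Gamma\le1/4$ on all of them. Doubly substochastic matrices are convex combinations of partial permutation matrices. By bilinearity, $\Gamma\le1/4$ on all pairs of doubly substochastic matrices.

For a permutation $\pi$, put $p_{aa'}=|\pi K_a\cap K_{a'}|/|K_a|$. This matrix is doubly substochastic, with trace $M(1-\rho(\pi))$. Thus
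$$\langle\Theta_\omega,\Theta_\omega^\pi\rangle_F=\Gamma(p,p)+(1-\rho(\pi))^2\le\tfrac14+1-\rho(\pi).$$
By (7), the average over $\mathcal G$ is at most $1/4+r/M\le1/2$. ∎

**Proof of Theorem 5.** *Upper bounds.* Every $f\in\mathcal B_s$ has $\operatorname{dist}(f,V_D)^2\le(1+D)^{-s}$. For $\alpha\le1/2$, choose the largest integers $J,D$ such that $4^J$ and $D$ are at most $(\log n)/200$. Then $4^J\le N$. Apply Lemma 10 with $U=\mathcal U_{J,D}$. By Theorem 2, the risk is
$$\lesssim(\log n)^{-\alpha}+(\log n)^{-s}+n^{-1/4}.$$

For $\alpha>1/2$, use $\mathcal U_{0,D}$ with the same $D$. It contains $\mathcal Q_{\mathcal S_N}V_D$ by Lemma 9. By Proposition 4 and (6) with $\Pi=\mathcal Q_{\mathcal S_N}$, the first term is replaced by $N^{1-2\alpha}\le n^{1/2-\alpha}$, which is negligible.

*The lower bound $(\log n)^{-\alpha}$ for $\alpha\le1/2$.* Use the graph of Lemma 6 with $M=\lfloor\sqrt n/25\rfloor$. The $M^2$ maps $x\mapsto\mathbf e_a\langle\mathbf e_b,x\rangle$ are orthonormal, and $4n\delta_M^2\le M^2$ for large $n$. Lemmas 11 and 12(a) give minimax risk at least $\delta_M^2/4\asymp(\log n)^{-\alpha}$ over linear targets.

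*The lower bound $(\log n)^{-s}$.* This holds on every graph. Put $\mathbf u=\mathbf 1/\sqrt N$ and $t=\sqrt{2\log n}$. Consider the $\mathcal S_N$-equivariant map
$$f(x)=a\,e^{t\langle\mathbf u,x\rangle-t^2}\,\mathbf u .$$
The Hermite generating function gives $\|f_k\|_\mu^2=a^2e^{-t^2}t^{2k}/k!$. These are Poisson weights with mean $t^2$, multiplied by $a^2$. So $\|f\|_\mu=a$, and $f\in\mathcal F(G)$ for some $a\le1$ with $a^2\asymp(\log n)^{-s}$.

On the other hand, $\mathbb E\|f(X)\|_2=ae^{-t^2/2}=a/n$. The total variation distance between $\mathcal N(y,I)$ and $\mathcal N(0,I)$ is at most $\|y\|_2/2$. The data distributions under the targets $f$ and $0$ are therefore within total variation $1/2$. Le Cam's two-point argument gives risk at least $a^2/16$. ∎

### B.3 Proof of Generalization with a Single Symmetry Group

**Proof of Theorem 7(a).** Choose the largest integers $J,D$ with
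$$4^J\le\tfrac15(\log n)^{s/(\alpha+s)},\qquad D+1\le\tfrac15(\log n)^{\alpha/(\alpha+s)}.$$
Put $P=P_J$ and $U=V_D\cap\mathcal H_{\mathcal S_P}$. By (3), every $f\in\mathcal F(G)$ has
$$\|f-\mathcal Q_{\mathcal S_P}f\|_\mu^2\le2^{2\alpha(1-J)}\lesssim(\log n)^{-\beta}.$$

By Lemma 9 with $k=1$, the space $U$ is spanned by products of $P$-sums. Counting exponents and clusters as before gives $\dim U\le(2|P|)^{D+1}$. Hence $9^D(\dim U)^2\le144^{4^J(D+1)}\le n^{1/4}$.

For every $f\in\mathcal B_s$, the estimator of Lemma 10 thus has risk at most
$$\|f-\mathcal Q_{\mathcal S_P}f\|_\mu^2+(1+D)^{-s}+3n^{-1/4}.$$
This proves both bounds.

If $O$ is orthogonal and commutes with $\mathcal S_P$, then $f\mapsto f\circ O^{-1}$ is an isometry of $U$. Since the estimator does not depend on the basis, it is an $\mathcal S_P$-kernel method. ∎

**Proof of Theorem 7(b).** Put $M=\lceil\exp((\log n)^{s/(\alpha+s)})\rceil$. Let $D$ be the smallest even integer that is at least $2(\log n)^{\alpha/(\alpha+s)}$. For large $n$,
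$$M\le N/25,\qquad\big(M/(8D)\big)^D\ge4n.\tag{8}$$
Take the graph of Lemma 6 and the sign matrix $\omega$ of Lemma 12(b).

Let $h_D$ be the Hermite polynomial of degree $D$ with unit norm, and put $\gamma=\frac12(1+D)^{-s/2}$. For unit vectors $w$, define
$$g_w(x)=\gamma\,h_D(\langle w,x\rangle)\,\mathbf u,\qquad\text{and set}\qquad f^*=\delta_M\Theta_\omega+g_{\mathbf u}.$$
The map $g_{\mathbf u}$ is $\mathcal S_N$-equivariant and lies in $\frac12\mathcal B_s$. So $f^*\in\mathcal F(G)$ by Lemma 12(a). Moreover,
$$\delta_M^2\asymp\gamma^2\asymp(\log n)^{-\beta}.$$
Let $\mathcal G$ have $r$ orbits on $[N]$.

*Few orbits.* If $r\le M/4$, Lemma 12(b) gives $\|f^*-\mathcal Q_{\mathcal G}f^*\|_\mu^2\ge\delta_M^2/2$. This bounds from below both the tradeoff and the risk of any estimator with values in $\mathcal H_{\mathcal G}$.

*Many orbits: the tradeoff.* Suppose $r>M/4$. Let $\mathbf o_1,\dots,\mathbf o_r$ be the indicators of the orbits, scaled to unit length. The maps
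$$x\mapsto\mathbf u\prod_{i\in I}\langle\mathbf o_i,x\rangle,\qquad I\subseteq[r],\ |I|=D,$$
are orthonormal, $\mathcal G$-equivariant and of Hermite degree $D$. By (8), there are $\binom rD\ge(r/D)^D\ge4n$ of them. Lemma 11 gives $R_n(\mathcal B_s\cap\mathcal H_{\mathcal G})\ge\gamma^2/4$.

*Many orbits: kernel methods.* Let $\mathcal R(f)$ be the risk of a given $\mathcal G$-kernel method at target $f$. By linearity in the labels, $\mathcal R$ is convex. By condition 3 of Definition 3, $\mathcal R(f\circ O^{-1})=\mathcal R(f)$ for every orthogonal $O$ commuting with $\mathcal G$.

Since $D$ is even, $g_{\mathbf u}$ is the average of $f^*$ and $f^*\circ(-I)$. Thus $\mathcal R(g_{\mathbf u})\le\mathcal R(f^*)$.

Let $W$ be the span of the $\mathbf o_i$, which contains $\mathbf u$. The group $\mathcal G$ acts trivially on $W$, so it commutes with every orthogonal map that fixes $W^\perp$ pointwise. Hence $\mathcal R(g_w)=\mathcal R(g_{\mathbf u})$ for all unit vectors $w\in W$.

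Fix the inputs and average over the noise. The mean labels under $g_w$ are all multiples of $\mathbf u$. By linearity, the mean of $\hat f$ lies in a subspace of $V$ of dimension at most $n$ that does not depend on $w$. Let $\Lambda$ be the orthogonal projection onto this subspace.

Let $w,w'$ be independent uniform unit vectors in $W$, and put $\Sigma=\mathbb E_w[g_w\otimes g_w]$. The Hermite identity $\langle g_w,g_{w'}\rangle_\mu=\gamma^2\langle w,w'\rangle^D$ and (8) give
$$\|\Sigma\|_{\rm HS}^2=\gamma^4\,\mathbb E\langle w,w'\rangle^{2D}=\gamma^4\prod_{i=0}^{D-1}\frac{2i+1}{r+2i}\le\gamma^4\Big(\frac{2D}r\Big)^D\le\frac{\gamma^4}{4n}.$$
Therefore
$$\mathbb E_w\|\Lambda g_w\|_\mu^2=\operatorname{tr}(\Lambda\Sigma)\le\sqrt n\,\|\Sigma\|_{\rm HS}\le\gamma^2/2 .$$
Apply Jensen's inequality over the noise, and then average over the inputs. This gives
$$\mathcal R(f^*)\ge\mathbb E_w\mathcal R(g_w)\ge\mathbb E\|g_w-\Lambda g_w\|_\mu^2\ge\gamma^2/2 .\qquad∎$$
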